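# Worst-Case Coverage of the Classical Prediction Interval

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The normal-theory prediction interval of least squares regression often covers well when the model behind it is wrong. We ask how badly it can do. Suppose only that the cases are i.i.d., fit $d$ coefficients to $n>d$ cases, and use a multiplier $t\ge1$, reporting the whole line if the design is singular. Then marginal coverage is at least $\frac{n-d}{n+1}(1-t^{-2})$. Our main result is that this floor also holds given the sample. For $L\ge1$, with probability at least $1-e^{-L}$, the fitted band contains a proportion at least

$$\Big(1-\frac dn\Big)\Big(1-\frac1{t^2}-C\sqrt{\frac{L}{n-d}}\Big)$$

of the population, where $C$ is an absolute constant. No moment, design or stability condition is needed. The floor therefore survives any selection among $e^{o(n)}$ prespecified models. When $d/n\to\gamma<1$, the worst-case marginal coverage tends to exactly $(1-\gamma)(1-t^{-2})$. It cannot be raised by giving the band any other continuous dependence on leverage with the same width at leverage zero.

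## 2 Introduction

Given a least squares fit with $n$ cases and $d$ coefficients, the textbook interval for a future response at $x$ is

$$x^T\hat\beta\ \pm\ t\,\hat\sigma\sqrt{1+h(x)},\qquad h(x)=x^T(\boldsymbol X^T\boldsymbol X)^{-1}x. \tag{1}$$

Here $\boldsymbol X$ is the design matrix, $\hat\sigma^2=RSS/(n-d)$, and $t$ is usually a Student quantile. The derivation requires a linear mean and homoskedastic normal errors.

(Pitkin, 2014, chapter 4) treats the predictors as random and judges (1) by its coverage averaged over their distribution. His simulations contain a surprise. Under misspecification, the classical 95% band for the best linear approximation covers as little as 20% of the time, yet the lowest coverage he reports for (1) is 93%. Is there a guarantee behind this robustness? If so, does it apply to the sample in hand, and to a model chosen by looking at that sample?

Parts of the answer are known. With an intercept only, (Saw et al., 1984) give a Chebyshev inequality with estimated mean and variance. For a linear model of fixed dimension with i.i.d. errors of finite variance, Chebyshev's inequality gives limiting coverage of at least $1-t^{-2}$; see (Olive, 2007). Uniform convergence arguments carry such bounds over to misspecified models, but their error is of order $\sqrt{d/n}$ at best. (Chatterjee et al., 2025) estimate the coverage of (1), given the sample, for fixed dimension and a bounded conditional density.

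Results that let $d$ grow with $n$ concern other intervals. (Leeb, 2009) obtains approximately nominal coverage after selection among exponentially many models, assuming jointly Gaussian data. (Steinberger and Leeb, 2023) and (Amann, 2025) treat leave-one-out and conformal intervals under stability conditions. (Carè et al., 2017) obtain distribution-free marginal coverage by inflating least squares residuals. In general a marginal guarantee need not hold given the sample: (Bian and Barber, 2023) construct conformal intervals that are marginally valid and yet cover nothing on a fixed fraction of samples.

We find the asymptotic worst case for (1) itself, and show that the floor holds for all but an exponentially small fraction of samples. The proof rests on a representation of the sample in which the $n-d$ residual degrees of freedom become $n-d$ conditionally i.i.d. cases.

Section 3 gives the marginal floor and shows that it is sharp. Section 4 gives the main theorem and its consequence for model selection. Section 5 evaluates the floor, and section 6 concludes. Proofs are collected in section 7.

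## 3 Marginal coverage

### 3.1 Precise statement

A case is a pair $z=(x,y)$, where $x=(1,x_1,\dots,x_p)^T$ and $d=p+1$. The sample $S$ consists of $n$ i.i.d. cases from an arbitrary distribution $P$. Write $\nu=n-d$ and assume $\nu\ge1$. The multiplier $t\ge1$ is not random.

Let $Q(S)$ be the $P$-probability that a new case falls in (1), with $S$ held fixed. Marginal coverage is $\mathbb E\,Q(S)$. When the design is singular, (1) is undefined; we then report the whole line, so that $Q(S)=1$.

**Proposition 3.1** *For every $P$,*

$$\mathbb E\,Q(S)\ \ge\ \frac{n-d}{n+1}\Big(1-\frac1{t^2}\Big).$$

The proof is an elementary count of large studentized residuals. The second factor is Chebyshev's. The first arises because a residual enters $RSS$ with weight one minus its leverage, so that about $d$ cases can escape notice altogether.

### 3.2 Bands of other shapes

One might hope that the first factor is an artifact of the count, or that a band which flares faster would remove it. Consider the bands

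$$x^T\hat\beta\ \pm\ t\,\hat\sigma\,\lambda(h(x)), \tag{2}$$

where $\lambda:[0,\infty)\to(0,\infty)$ is continuous and $\lambda(0)=1$. Parallel bands have $\lambda\equiv1$. No limit is placed on the growth of $\lambda$.

**Theorem 3.2** *Fix $\lambda$. Let $d/n\to\gamma\in[0,1)$, and let the multipliers converge to $t\ge1$. The marginal coverage of (2) satisfies*

$$\limsup_{n\to\infty}\ \inf_P\ \text{coverage}\ \le\ (1-\gamma)(1-t^{-2}).$$

*This remains true if $P$ must have bounded support, a density, and $\mathbb E[Y\mid X]=0$. For the classical band (1), the infimum converges to the right-hand side.*

The classical shape is thus asymptotically minimax among the bands (2). Moreover, if $\gamma\ge\alpha$, no shape and no fixed multiplier can guarantee coverage $1-\alpha$. The worst case needs no nonlinearity, only heteroskedasticity.

## 4 Coverage given the sample

### 4.1 Precise statement

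An analyst has one sample, and needs $Q(S)$ to be large for that sample.

**Theorem 4.1** *There is an absolute constant $C$ such that, for every $P$, $n>d$, $t\ge1$ and $L\ge1$, with probability at least $1-e^{-L}$,*

$$Q(S)\ \ge\ \Big(1-\frac dn\Big)\Big(1-\frac1{t^2}-C\sqrt{\frac{L}{n-d}}\Big). \tag{3}$$

In particular, the shortfall below $(1-d/n)(1-t^{-2})$ is at most $C\sqrt{L/n}$, whatever the dimension.

### 4.2 Model selection

(Pitkin, 2014) leaves prediction after model selection to later work. For the classical interval, a union bound now gives the following.

**Corollary 4.2** *Fix $M$ models in advance, each with its own predictors, dimension $d<n$ and multiplier $t\ge1$. Let $0<\delta<1$. With probability at least $1-\delta$, all $M$ intervals satisfy (3) with $L=\log(eM/\delta)$. Hence so does the interval of a model selected from the list by any rule.*

The price of selection is of order $\sqrt{\log M/n}$. This order is needed already for simple regressions.

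**Proposition 4.3** *For each $t>1$ there is $c>0$ with the following property. If $M_n\to\infty$ and $\log M_n=o(n)$, there are distributions $P_n$ and lists of $M_n$ models with $d=2$ such that, with probability tending to one, some model has*

$$Q(S)\le1-t^{-2}-c\sqrt{\log M_n/n}.$$

### 4.3 A hidden i.i.d. sample

We now describe the representation behind Theorem 4.1. Given a sample of full rank, carry out two independent randomizations.

(a) Reorder the cases from last to first. For $l=n,\dots,d+1$, compute the hat matrix $H$ of the $l$ cases that remain. Choose case $j$ with probability $(1-H_{jj})/(l-d)$, put it in position $l$, and delete it. Put the $d$ survivors in the first $d$ positions, in random order.

(b) Draw a $d\times2$ matrix $\theta$ with independent $N\big(0,(2\boldsymbol X^T\boldsymbol X)^{-1}\big)$ columns.

Let $\mathbb V$ be the joint law of the reordered sample $z_1,\dots,z_n$ and $\theta$, restricted to the event of full rank. Its total mass is at most one. Define

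$$\mu(\theta)=\int e^{-\|\theta^Tx\|^2}P(dz),\qquad P_\theta(dz)=\frac{e^{-\|\theta^Tx\|^2}}{\mu(\theta)}\,P(dz).$$

**Lemma 4.4** *Under $\mathbb V$, given $\theta$ and $z_1,\dots,z_d$, the remaining $\nu$ cases are i.i.d. from $P_\theta$. For every integer $k\ge-\nu$,*

$$\int\mu(\theta)^k\,d\mathbb V\ \le\ \binom nd\Big/\binom{n+k}d. \tag{4}$$

*If the design has full rank almost surely, then $\mu(\theta)\sim\mathrm{Beta}(\nu+1,d)$, whatever $P$ may be.*

Since $P\ge\mu(\theta)P_\theta$, the $\nu$ cases are a random sample from a portion of the population, and that portion has mass close to $1-d/n$. The proof of Theorem 4.1 establishes Chebyshev's bound on this portion and concedes the rest.

Step (a) is the reverse iterative volume sampling of (Dereziński and Warmuth, 2018). (Dereziński et al., 2022) split a volume-rescaled sample into $d$ special cases and an i.i.d. remainder. Their sample has a reweighted law, whereas ours is the original i.i.d. sample. Removing a normalizing constant with a latent variable, as in step (b), is a familiar device; see (James et al., 2009). The Beta law parallels that of (Wilks, 1941) for tolerance limits.

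## 5 Illustration

Table 1 evaluates the limit in Theorem 3.2 at the usual normal quantiles.

Table 1: Limiting worst-case coverage of the classical interval.

| Nominal level | $\gamma=0$ | $\gamma=0.1$ | $\gamma=0.25$ | $\gamma=0.5$ |
|---|---|---|---|---|
| 90% | 0.630 | 0.567 | 0.473 | 0.315 |
| 95% | 0.740 | 0.666 | 0.555 | 0.370 |
| 99% | 0.849 | 0.764 | 0.637 | 0.425 |

The smallest prediction experiments of (Pitkin, 2014) have $n=100$ and $d=6$. By Proposition 3.1, no distribution could have brought the 95% interval below 69% there. The collapse to 20% that he saw for the mean response was impossible for a future response.

## 6 Conclusion

The robustness of the classical prediction interval has an exact extent. Under i.i.d. sampling it covers at least about $(1-d/n)(1-t^{-2})$ of the population, on average, given the sample, and after selection from a subexponential list of models. Asymptotically no higher figure holds for all distributions.

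We have not computed the constant $C$, and the proof would give a large one. At modest sample sizes Proposition 3.1 is the usable bound. Theorem 3.2 concerns fixed multiples of $\hat\sigma$, and does not restrict bands whose width is calibrated from the data in other ways.

## 7 Technical appendix

### 7.1 Deletion formulas

For a list $S$ of cases with full rank, let $A_S=\sum_jx_jx_j^T$, and define $\hat\beta_S$, $RSS_S$ and $h_S$ as usual. Put

$$r_S(z)=\frac{y-x^T\hat\beta_S}{\sqrt{1+h_S(x)}}.$$

Let $e_j$ be the residuals and let $m_j=1-H_{jj}\in[0,1]$. The list $S-j$ has full rank exactly when $m_j>0$, and $m_j=0$ forces $e_j=0$. Write $r_j=e_j/\sqrt{m_j}$, with $r_j=0$ if $m_j=0$, and $c_j=x^TA_S^{-1}x_j$. When $m_j>0$, the Sherman–Morrison and determinant identities give

$$\begin{gathered}
\det A_{S-j}=m_j\det A_S,\qquad r_{S-j}(z_j)=r_j,\qquad RSS_{S-j}=RSS_S-r_j^2,\\
\hat\beta_S-\hat\beta_{S-j}=A_S^{-1}x_je_j/m_j,\qquad h_{S-j}(x)=h_S(x)+c_j^2/m_j.
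\end{gathered} \tag{5}$$

Also

$$\sum_jm_j=|S|-d,\qquad\sum_jm_jr_j^2=RSS_S,\qquad\sum_jc_j^2=h_S(x). \tag{6}$$

We write $\|D\|_A^2=D^TAD$ and $P_\theta g=\int g\,dP_\theta$.

### 7.2 Proof of 3.1

Pool the future case with the sample, as in (Saw et al., 1984) and, for leverages, (Mourtada, 2022). Call a case *missed* if it lies outside the interval computed from the other $n$. If the pooled design is singular, or the pooled $RSS$ is zero, no case is missed.

Otherwise, by (5), a missed case has $r_j^2>t^2(RSS-r_j^2)/\nu$, that is,

$$r_j^2>\frac{RSS}{1+\nu/t^2}.$$

By (6), the $m_j$ of the missed cases sum to at most $1+\nu/t^2$, while all the $m_j$ sum to $\nu+1$. Each $m_j$ is at most one, so at least $\nu(1-t^{-2})$ cases are not missed. Exchangeability of the $n+1$ cases completes the proof. ∎

### 7.3 Proof of 3.2

Fix $0<\rho<t^{-2}$. Choose $t'>t$ and a bounded variable $U$ with a symmetric density such that $\mathbb EU^2\le1$ and $\Pr(|U|>t')=\rho$. Let $U_0,\dots,U_p$ be independent copies of $U$, and let $q=\max(p-n^{2/3},0)/n$. For positive $\epsilon_0,\dots,\epsilon_p$, set

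$$(Y,X_1,\dots,X_p)=\begin{cases}(U_0,U_1,\dots,U_p)&\text{with probability }q\quad\text{(a large case)},\\(\epsilon_0U_0,\epsilon_1U_1,\dots,\epsilon_pU_p)&\text{otherwise}\quad\text{(a small case)}.\end{cases}$$

This distribution has the three stated properties. With $n$ fixed, we bound the iterated upper limit of its coverage as first $\epsilon_0\to0$, then $\epsilon_1\to0$, and so on. That limit bounds the infimum over $P$.

Condition on the types of the cases, and suppose that the sample has $a\le p$ large ones. If $\epsilon_1=\dots=\epsilon_a=0$, the design is block triangular and almost surely has full rank. Its Gram determinant is therefore a nonzero polynomial in the $U$'s also when only some of these $\epsilon$'s vanish. At a design of full rank all terms of (2) are continuous in the data, and being covered is a closed condition. By the reverse Fatou lemma we may set $\epsilon_0=\dots=\epsilon_{a-1}=0$, and it remains to let $\epsilon_a\to0$.

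If $a\ge1$, let $b_1,\dots,b_a$ solve $y=\sum_{j=1}^ab_jx_j$ on the large sample cases. Almost surely the solution is unique and $b_a\ne0$. Subtract this linear function from every response, which does not affect coverage. If $a=0$, subtract nothing and put $b_0=-1$. The new response equals:

- zero on the large sample cases;
- $-b_a\epsilon_aU_a$ on every small case, whether sampled or future;
- almost surely a nonzero number, free of $\epsilon_a$, on a large future case.

As $\epsilon_a\to0$, the fit and $\hat\sigma$ tend to zero, while the leverage of the future case has a finite limit. A large future case is therefore eventually missed.

For a small future case, divide all responses by $-b_a\epsilon_a$. In the limiting design, predictors $1,\dots,a$ vanish on the small cases and interpolate the large ones. The prediction, $\hat\sigma$ and the leverage converge to those of the regression of $U_a$ on $(1,U_{a+1},\dots,U_p)$ over the $n-a$ small cases. This reduced regression has $\nu$ residual degrees of freedom and does not involve the remaining $\epsilon$'s. Hence

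$$\inf_P\text{coverage}\le\Pr(a>p)+(1-q)\Pr(a\le p,\ \text{the reduced band covers}).$$

Now let $n\to\infty$. Since $a$ is binomial, $\Pr(a>p)\to0$ and $d-a=o_P(n)$. Also $q\to\gamma$. In the reduced regression, $h/(1+h)$ is the leverage of the future case in the pooled design, so

$$\mathbb E\Big[\frac h{1+h}\,\Big|\,a\Big]=\frac{d-a}{n-a+1}=o_P(1).$$

Thus $h=o_P(1)$. Given the predictors, the prediction has mean zero and variance at most $h$, so it too is $o_P(1)$. Finally $\hat\sigma^2\le\nu^{-1}\sum U_a^2\le1+o_P(1)$, the sum running over the small sample cases.

With probability tending to one, then, the reduced interval lies inside $[-t',t']$. The upper limit of the infimum is at most $(1-\gamma)(1-\rho)$, and we let $\rho\uparrow t^{-2}$. For (1), Proposition 3.1 gives the matching lower bound. ∎

### 7.4 Proof of 4.4

Let $A_l=\sum_{j\le l}x_jx_j^T$. By (5), step (a) produces a given ordering with probability

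$$\frac1{d!}\prod_{l=d+1}^n\frac{\det A_{l-1}}{(l-d)\det A_l}=\frac{\det A_d}{d!\,\nu!\,\det A_n}.$$

The right-hand side is also correct when $\det A_d=0$. The reordered sample therefore has density $\binom nd\det A_d/\det A_n$ with respect to $P^n$. The conditional density of $\theta$ is $\pi^{-d}\det A_n\prod_{l\le n}e^{-\|\theta^Tx_l\|^2}$. The factor $\det A_n$ cancels, and

$$d\mathbb V=\binom nd\pi^{-d}\det A_d\ \prod_{l=1}^n\Big[e^{-\|\theta^Tx_l\|^2}P(dz_l)\Big]\,d\theta.$$

No indicator of full rank is needed, because $\det A_d>0$ implies it. The product form proves the first claim.

Integrating out the last $\nu$ cases gives $\int\mu^k\,d\mathbb V=\binom ndI_{\nu+k}$, where

$$I_s=\pi^{-d}\int\mu(\theta)^s\det A_d\prod_{l=1}^d\Big[e^{-\|\theta^Tx_l\|^2}P(dz_l)\Big]\,d\theta.$$

The same calculation at sample size $n+k$ shows that $\binom{n+k}dI_{\nu+k}$ is the probability that $n+k$ cases have full rank. This proves (4). If $n$ cases have full rank almost surely, (4) is an equality for $k\ge0$. Its right-hand side is $\prod_{l=1}^k(\nu+l)/(n+l)$, the $k$th moment of $\mathrm{Beta}(\nu+1,d)$. ∎

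### 7.5 Proof of 4.1

Below, $C$ denotes absolute constants. Let $k=\lceil\sqrt{\nu L}\,\rceil$, so that $L/k\le k/\nu\le2\sqrt{L/\nu}$. We show that every permutation-invariant set $\mathcal E$ of full-rank samples with $P^n(\mathcal E)\ge e^{-L}$ satisfies

$$\mathbb E[Q(S)\mid\mathcal E]\ \ge\ \frac\nu n\Big(1-\frac1{t^2}-\frac{Ck}\nu\Big). \tag{7}$$

This suffices. If the constant in (3) is twice that in (7), the set where (3) fails violates (7), and so has probability below $e^{-L}$.

We may assume $k\le\nu/16$, since otherwise (7) is trivial. In particular $L\le k$. We may also assume $t^2\le\nu/(16k)$, because $Q$ increases with $t$, and lowering $t^2$ to this value costs at most $16k/\nu$ inside the parentheses.

**Step 1: a smooth score.** Define

$$\phi(v)=\begin{cases}2-v^2&|v|\le1,\\(2-|v|)^2&1\le|v|\le2,\\0&|v|\ge2.\end{cases}$$

Then $0\le\phi\le2$, both $\phi$ and $\phi'$ are 2-Lipschitz, and

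$$2-v^2\le\phi(v)\le1+\mathbf 1\{|v|\le1\}. \tag{8}$$

For $\kappa>0$ we also have

$$|\phi(\kappa v)-\phi(v)|\le8|\kappa-1|. \tag{9}$$

Indeed, if $\kappa\ge1/2$, both terms vanish unless $|v|\le4$. If $\kappa<1/2$, the right-hand side exceeds 2.

For a full-rank sublist $S'$, put

$$\sigma_{S'}^2=RSS_{S'}/\nu,\qquad g_{S'}(z)=\phi\Big(\frac{r_{S'}(z)}{t\sigma_{S'}}\Big).$$

The divisor is always $\nu=n-d$. We read $0/0$ as $0$ and set $\phi(\pm\infty)=0$.

Suppose $n-k<|S'|\le n$. Let $Z(S')=\sum_jm_jg_{S'-j}(z_j)$, where the $m_j$ refer to $S'$ and terms with $m_j=0$ are omitted. We claim that

$$Z(S')\ge\nu\zeta,\qquad\text{where }\ \zeta=2-t^{-2}-6k/\nu\ge1/2. \tag{10}$$

If $RSS_{S'}=0$, then $Z(S')=2(|S'|-d)$ and the claim holds. Otherwise put $u_j=\nu r_j^2/(t^2RSS_{S'})$. By (5), the squared argument of $\phi$ in $g_{S'-j}(z_j)$ is $u_j/(1-t^2u_j/\nu)$. Hence

$$g_{S'-j}(z_j)\ge2-u_j(1+4t^2/\nu).$$

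This follows from (8) and $t^2/\nu\le1/16$ when $u_j\le2$, and is trivial when $u_j>2$. By (6), $\sum_jm_ju_j=\nu/t^2$. Thus $Z(S')\ge2(\nu-k)-\nu/t^2-4$, which gives (10).

**Step 2: a change of measure.** Define a probability $\mathbb W$ as follows. Draw the sample from $P^n(\cdot\mid\mathcal E)$, and randomize as in section 4.3, with one change. In each of the first $k$ deletions, choose case $j$ from the current list $S'$ with probability $m_jg_{S'-j}(z_j)/Z(S')$. Given the sample, $\theta$ is still independent of the deletions.

Write $S_l=(z_1,\dots,z_l)$, and abbreviate the subscript $S_l$ to $l$. By (10),

$$\frac{d\mathbb W}{d\mathbb V}=\frac{\mathbf 1_{\mathcal E}}{P^n(\mathcal E)}\prod_{l=n-k+1}^n\frac{(l-d)\,g_{l-1}(z_l)}{Z(S_l)}\ \le\ e^L\prod_{l=n-k+1}^n\frac{g_{l-1}(z_l)}\zeta\ \le\ e^{3k}. \tag{11}$$

By Lemma 4.4, integrating over $z_n,z_{n-1},\dots$ in turn,

$$\int\prod_{l=n-k+1}^n\frac{g_{l-1}(z_l)}{P_\theta g_{l-1}}\,d\mathbb V\le1.$$

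Paths on which a denominator vanishes are $\mathbb W$-null. With (11), this gives

$$\mathbb E_{\mathbb W}\prod_{l=n-k}^{n-1}(P_\theta g_l)^{-1}\le e^L\zeta^{-k}.$$

Let $\bar g$ be the average of these $k$ values $P_\theta g_l$. By the arithmetic–geometric mean inequality and Jensen's inequality, the left-hand side is at least $(\mathbb E_{\mathbb W}\bar g)^{-k}$. So there is a nonrandom $i\in\{n-k,\dots,n-1\}$ with

$$\mathbb E_{\mathbb W}P_\theta g_i\ \ge\ \zeta e^{-L/k}\ \ge\ 2-t^{-2}-8k/\nu. \tag{12}$$

**Step 3: from $S_i$ back to the full sample.** Fix the sample, $\theta$, and a point $z=(x,y)$. In this step $\mathbb E$ averages over the deletions only. If $\hat\sigma=0$, then $g_i=g_n$, and (16) below holds with $D=0$. Otherwise divide all responses by $\hat\sigma$, so that $RSS_n=\nu$. The scores are unchanged.

As long as $l-d\ge\nu/4$, the deletion probabilities from $S_l$ have the form $m_jb_j$ with $0\le b_j\le4/\nu$. For the first $k$ deletions this follows from (10), and afterwards $b_j=1/(l-d)$. By (5) and (6),

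$$\mathbb E[h_{l-1}(x)\mid\text{earlier deletions}]\le(1+4/\nu)\,h_l(x). \tag{13}$$

Hence $\mathbb E[h_i-h_n]\le8kh_n/\nu$. The ratio $\rho=(1+h_n)/(1+h_i)\le1$ therefore satisfies

$$\mathbb E(1-\rho)\le\mathbb E(1/\rho-1)\le8k/\nu.$$

Each of the first $k$ deleted cases has a positive score, so its $r_j^2$ is at most $4t^2$. Thus $\sigma_i^2\ge1-4t^2k/\nu\ge3/4$. Each deletion lowers $RSS$ by $\sum_jb_jm_jr_j^2\le4$ in conditional expectation, so $\mathbb E(1-\sigma_i^2)\le4k/\nu$. For $\kappa=\sqrt\rho/\sigma_i$ it follows that

$$\mathbb E|\kappa-1|\le Ck/\nu. \tag{14}$$

Write $\hat\beta_n-\hat\beta_i=N+D$, where $D$ is the sum of the conditional means of the steps $\hat\beta_l-\hat\beta_{l-1}$, and $N$ is the martingale remainder. By (5), the conditional mean of a step is $A_l^{-1}\sum_jx_jb_je_j$. Its $A_l$-norm is the length of a projection of the vector $(b_je_j)$, and so is at most $4/\sqrt\nu$. Since $A_i\preceq A_l$,

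$$\|D\|_{A_i}\le R:=4k/\sqrt\nu. \tag{15}$$

Again by (5), deleting case $j$ from $S_l$ changes $x^T\hat\beta$ by an amount whose square is $r_j^2(h_{l-1}-h_l)$. Therefore

$$\mathbb E(x^TN)^2\le4t^2\,\mathbb E[h_i-h_n]\le32t^2h_nk/\nu.$$

Now $g_i(z)=\phi\big(\kappa(v+\xi+\eta)\big)$, where

$$v=\frac{y-x^T\hat\beta_n}{t\sqrt{1+h_n}},\qquad\xi=\frac{x^TN}{t\sqrt{1+h_n}},\qquad\eta=\frac{x^TD}{t\sqrt{1+h_n}}.$$

Removing $\kappa$ costs $Ck/\nu$ in expectation, by (9) and (14). Removing $\eta$ costs at most $2\min(1,|\eta|)$. Since $\mathbb E\xi=0$ and $\mathbb E\xi^2\le32k/\nu$, Taylor's theorem gives $\mathbb E\phi(v+\xi)\le g_n(z)+32k/\nu$.

Define

$$\psi_{l,D}(x)=\min\Big\{1,\frac{|x^TD|}{\sqrt{1+h_l(x)}}\Big\}.$$

Since $t\ge1$ and $\psi_{i,D}\ge\sqrt\rho\,\psi_{n,D}$, we have $\min(1,|\eta|)\le\psi_{i,D}(x)+1-\rho$. Altogether,

$$\mathbb E\,g_i(z)\le g_n(z)+Ck/\nu+2\,\mathbb E\,\psi_{i,D}(x). \tag{16}$$

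**Step 4: the drift.** By (15), $x^TD$ is small on the sample. We must show that it is also small under $P_\theta$.

Let $s=\lfloor\nu/4\rfloor$ and $a=i-s$, so that $s\ge\nu/8$ and $a-d\ge\nu/2$. Condition on the sample, on $\theta$, and on the deletions down to $S_i$. This fixes $D$. By (13), the conditional mean of $(1+h_a)/(1+h_i)$ is at most $(1+4/\nu)^s\le4$. Also

$$\psi_{a,D}\ge\Big(\frac{1+h_i}{1+h_a}\Big)^{1/2}\psi_{i,D}.$$

By Jensen's inequality, the conditional mean of $\psi_{a,D}$ is at least $\psi_{i,D}/2$. Consequently

$$\mathbb E_{\mathbb W}P_\theta\psi_{i,D}\le2\,\mathbb E_{\mathbb W}\Gamma,\qquad\Gamma=\sup\{P_\theta\psi_{a,D'}:\|D'\|_{A_i}\le R\}. \tag{17}$$

We use the following case of Theorem 2.1 of (Bartlett et al., 2005). Let $\mathcal F$ be a class of $[0,1]$-valued functions with variances at most $\epsilon$. Let $\mathfrak R=\mathbb E\sup_fs^{-1}\sum_l\tau_lf(z_l)$, for $s$ i.i.d. cases and independent random signs $\tau_l$. Then, with probability at least $1-e^{-u}$, the mean of every $f\in\mathcal F$ exceeds its sample mean by at most

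$$4\mathfrak R+\sqrt{2\epsilon u/s}+4u/(3s).$$

Work under $\mathbb V$, given $\theta$ and $S_a$. By Lemma 4.4, the cases $z_{a+1},\dots,z_i$ are i.i.d. from $P_\theta$. The class

$$\mathcal F=\{\psi_{a,D'}:\|D'\|_{A_a}\le R,\ P_\theta\psi_{a,D'}=\epsilon\}$$

is fixed by the conditioning, and its variances are at most $\epsilon$. Each member is the same 1-Lipschitz function of the inner product of $A_a^{1/2}D'$ with $A_a^{-1/2}x/\sqrt{1+h_a(x)}$. The latter vector has length at most one. The contraction principle (Ledoux and Talagrand, 1991) and the Cauchy–Schwarz inequality give $\mathfrak R\le R/\sqrt s$. Taking $u=s\epsilon/8$, the excess is at most $4R/\sqrt s+2\epsilon/3$.

Suppose $\Gamma>\epsilon$. By shrinking a vector, we find $D'$ with $\|D'\|_{A_i}\le R$ and $P_\theta\psi_{a,D'}=\epsilon$. Its function belongs to $\mathcal F$, because $A_a\preceq A_i$. Its sample mean is at most

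$$\frac1s\sum_{l=a+1}^i|x_l^TD'|\le\frac{\|D'\|_{A_i}}{\sqrt s}\le\frac R{\sqrt s}.$$

If $\epsilon>15R/\sqrt s$, this violates the bound on the excess. For such $\epsilon$, then, $\mathbb V(\Gamma>\epsilon)\le e^{-s\epsilon/8}$, and (11) gives $\mathbb W(\Gamma>\epsilon)\le e^{3k-s\epsilon/8}$. Integrating over $\epsilon$,

$$\mathbb E_{\mathbb W}\Gamma\le\frac{15R}{\sqrt s}+\frac{8(3k+1)}s\le\frac{Ck}\nu. \tag{18}$$

**Step 5: from $P_\theta$ to $P$.** Integrate (16) against $P_\theta$, and then over the sample and $\theta$. With (12), (17) and (18), this gives

$$\mathbb E_{\mathbb W}P_\theta g_n\ge2-t^{-2}-Ck/\nu.$$

Let $Q_\theta(S)$ be the $P_\theta$-probability of the band (1). By (8),

$$\mathbb E_{\mathbb W}Q_\theta(S)\ge1-t^{-2}-Ck/\nu. \tag{19}$$

Put $\mu_0=(\nu-k)/n$. By (4) with exponent $-k$, we have $\int\mu^{-k}d\mathbb V\le\mu_0^{-k}$. The law of $\theta$ under $\mathbb W$ is its law under $\mathbb V(\cdot\mid\mathcal E)$, so

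$$\mathbb E_{\mathbb W}\max(1,\mu_0/\mu)^k\le1+e^L\le e^{2L}.$$

Since $(1-\mu/\mu_0)_+\le\log\max(1,\mu_0/\mu)$, Jensen's inequality gives

$$\mathbb E_{\mathbb W}(1-\mu/\mu_0)_+\le2L/k\le2k/\nu.$$

Finally, $P\ge\mu P_\theta$ implies

$$Q(S)\ge\mu\,Q_\theta(S)\ge\mu_0\big[Q_\theta(S)-(1-\mu/\mu_0)_+\big].$$

Taking expectations and using (19) proves (7). ∎

### 7.6 Proof of 4.3

Write $M=M_n$ and $\epsilon=c\sqrt{\log M/n}$, so that $\epsilon\to0$ and $\sqrt n\,\epsilon\to\infty$. Let $Y=\pm1$ with equal probabilities. Independently, let $U_1,\dots,U_M$ be i.i.d. and symmetric on $\{-1,0,1\}$, with $\Pr(U_a\ne0)=t^{-2}+\epsilon$. Model $a$ regresses $Y$ on an intercept and $X_a=Y-\eta U_a$.

Subtracting $X_a$ from the response and dividing by $\eta$ turns the response into $U_a$, without affecting coverage. As $\eta\to0$, the regression tends to that of $U_a$ on $(1,Y)$, provided both values of $Y$ occur in the sample. All variables take finitely many values. We can therefore choose $\eta=\eta_n>0$ so that, for every such sample, any case missed in the limit is also missed at $\eta_n$.

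Let $F_a$ be the sample proportion of nonzero values of $U_a$. The moderate deviation estimate for the binomial distribution gives, for large $n$,

$$\Pr(F_a\le t^{-2}-\epsilon)\ge e^{-C_tn\epsilon^2},$$

where $C_t$ depends only on $t$. Choose $c$ so that the right-hand side is at least $M^{-1/2}$. The $F_a$ are independent, so with probability tending to one the smallest of them is at most $t^{-2}-\epsilon$. Select the first model that attains the minimum.

This selection ignores $Y$ and the signs of the $U$'s. In the limiting regression the two fitted values are therefore $O_P(n^{-1/2})$, and the leverages are $O_P(1/n)$. Since $RSS\le nF_a$, the half-width is at most

$$t\sqrt{F_a}\,\big(1+O_P(1/n)\big)\le1-t^2\epsilon/2+O_P(1/n).$$

With probability tending to one, every future case with $U_a\ne0$ is missed, and so $Q(S)\le1-t^{-2}-\epsilon$. ∎
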